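# The effect of ordering on algebraic multiplicative Schwarz methods for Stieltjes matrices

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how much the order of the subdomains can influence the multiplicative Schwarz method with exact local solves when the coefficient matrix is a Stieltjes matrix. If each variable lies in at most $q$ subdomains, reordering changes the asymptotic rate of convergence by a factor of at most $2q$. This factor is best possible for every $q$. For fixed $q$, the best factor tends to $q$ as the spectral radii tend to one. We also obtain two-sided bounds in terms of additive Schwarz, with a weaker version for a class of inexact solves. No factor depending only on $q$ exists for general $M$-matrices or for general symmetric positive definite matrices.

*Mathematics Subject Classification (2020):* 65F10, 65N55, 15B48

## 1. Introduction

Let $Ax=b$ be a linear system of order $n$, and let $S_1,\dots,S_p$ be nonempty sets with union $S=\{1,\dots,n\}$. We call these sets blocks (or subdomains), and we call the sequence $(S_1,\dots,S_p)$ a *sweep*. Blocks may overlap and may be repeated. Let $R_i$ consist of the rows of the identity indexed by $S_i$, and put

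$$A_i=R_iAR_i^T,\qquad G_i=R_i^TA_i^{-1}R_i,\qquad P_i=G_iA,\qquad Q_i=I-P_i .$$

The iteration matrix of the multiplicative Schwarz method is

$$T=Q_pQ_{p-1}\cdots Q_1, \tag{1}$$

and its asymptotic rate of convergence is $\mathcal R(T)=-\log\rho(T)$, where $\rho$ denotes the spectral radius. The *measure of overlap* of the sweep is

$$q=\max_{j\in S}\,|\{i: j\in S_i\}| .$$

Benzi, Frommer, Nabben and Szyld [1] developed a theory of (1) for two classes, the nonsingular $M$-matrices and the symmetric positive definite (s.p.d.) matrices. They studied the effect of the overlap, the number of blocks, the local solvers and the coarse grid correction. In their comparisons the order of the blocks is kept fixed, and $q$ serves to limit the damping of additive Schwarz; see also [4].

We ask how much can be gained or lost by changing the order, and whether this is controlled by $q$. In neither class alone is it so controlled; see Sect. 7. The situation is different in the intersection of the two classes, which consists of the *Stieltjes matrices*. For these we prove that, if $T'$ is obtained from $T$ by reordering the blocks, then

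$$\rho(T')^{2q}\le\rho(T),\qquad\text{i.e.,}\qquad \mathcal R(T)\le 2q\,\mathcal R(T'). \tag{2}$$

The factor does not depend on $n$, on $p$, or on the graph of $A$, and it cannot be lowered for any $q$. We also show, again for Stieltjes matrices and in every order, that

$$1-2\lambda\le\rho(T)\le\frac{q-\lambda}{q+\lambda}, \tag{3}$$

where $\lambda$ is the smallest eigenvalue of the additive Schwarz operator $\sum_iP_i$.

The closest earlier result is that of Kahan [8] and Varga [11] for the Gauss–Seidel method. If $A$ is a Stieltjes matrix whose Jacobi matrix has spectral radius $\eta$, then in every ordering the Gauss–Seidel matrix satisfies

$$\eta^2\le\rho(T)\le\frac{\eta}{2-\eta}. \tag{4}$$

This gives (2) and (3) when there is no overlap. The proof of (4) rests on splitting a nonnegative Jacobi matrix into its triangular parts. An overlapping method can be written as block Gauss–Seidel for an enlarged system [7], but the enlarged matrix is singular and has positive off-diagonal entries, so (4) does not apply to it.

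For overlapping blocks and $M$-matrices, Nabben [9] showed that multiplicative Schwarz is at least as fast as damped additive Schwarz. In our setting this corresponds to $\rho(T)\le1-\lambda/q$. The Hilbert space theory [2], [7], [10], [12] estimates the energy norm of $T$. By combining known results one can obtain a weaker form of (3), which says nothing about (2) unless $\rho(T')>1-1/(4q)$; see Remark 5.5. To our knowledge, (2) and (3) are new for $q\ge2$.

Our approach is to expand the iteration matrices in walks. Gemignani and Poloni [6] used such expansions, counting upward and downward steps, to compare Gauss–Seidel orderings for Hessenberg matrices. With overlap, a walk can be assigned to the blocks in many ways, and we minimize over all assignments. This produces a number that does not depend on the order and takes the place of $\eta$ in (4). We bound $\rho(T)$ in terms of this number from above in Sect. 3 and from below in Sect. 4. The local solves are exact everywhere except in Sect. 6.

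## 2. Auxiliary results

Inequalities between matrices or vectors are understood entrywise, and so are products and quotients of vectors. We write $e_j$ for the $j$th unit vector and $\mathbf 1$ for the vector of ones.

Let $A$ be a nonsingular $M$-matrix. We recall from [1, Sect. 3] that

$$Q_i\ge I-R_i^TR_i\ge O\qquad\text{and}\qquad\rho(T)<1. \tag{5}$$

If $A$ is symmetric, then also $AQ_i=Q_i^TA$.

Fix $\alpha\ge\max_j a_{jj}$ and put $J=I-A/\alpha$, so that $J\ge O$ and $\rho(J)<1$. A *walk* of length $|\gamma|=l\ge0$ is any sequence $\gamma=(j_0,\dots,j_l)$ of elements of $S$. We associate with it the matrix

$$J_\gamma=J_{j_0j_1}\cdots J_{j_{l-1}j_l}\,e_{j_0}e_{j_l}^T .$$

If $\gamma'$ ends at the vertex where $\gamma''$ begins, then joining them at that vertex gives a walk $\gamma'\gamma''$ with $J_{\gamma'\gamma''}=J_{\gamma'}J_{\gamma''}$. For a nonnegative function $f$ on walks that grows at most linearly with the length, let

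$$[f]=\alpha^{-1}\sum_\gamma f(\gamma)J_\gamma .$$

A condition in brackets stands for its indicator function. The Neumann series gives $[1]=A^{-1}$ and $[\gamma\subseteq S_i]=G_i$. More generally, $G_U=[\gamma\subseteq U]$ is the inverse of the principal submatrix of $A$ on $U$, padded with zeros.

A *labelling* of $\gamma$ is a sequence $(i_0,\dots,i_l)$ with $j_k\in S_{i_k}$ for all $k$. Its $k$th step is an *ascent* if $i_{k-1}<i_k$, a *descent* if $i_{k-1}>i_k$, and a *change* in either case. Let $u(\gamma)$, $d(\gamma)$ and $c(\gamma)$ be the smallest numbers of ascents, descents and changes, each minimized separately over all labellings. A labelling with $c(\gamma)$ changes shows that

$$u(\gamma)+d(\gamma)\le c(\gamma). \tag{6}$$

The function $c$ does not depend on the order of the blocks, and $c(\gamma)\ge1$ means that no block contains $\gamma$. We define

$$H=[c\ge1]=A^{-1}+\sum_{\emptyset\ne K\subseteq\{1,\dots,p\}}(-1)^{|K|}\,G_{\bigcap_{i\in K}S_i}. \tag{7}$$

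The second expression follows by inclusion and exclusion. It shows that $H$ is independent of $\alpha$ and continuous in $A$.

We say that $\gamma$ *fits* a word $(k_1,\dots,k_r)$ if the list $j_0,\dots,j_l$ can be divided into $r$ consecutive, possibly empty, pieces contained in $S_{k_1},\dots,S_{k_r}$, respectively.

**Lemma 2.1.** *Let $A$ be a nonsingular $M$-matrix. Then*

$$Q_{k_1}\cdots Q_{k_r}A^{-1}=[\gamma\text{ does not fit }(k_1,\dots,k_r)]. \tag{8}$$

*Furthermore, $F=HA$ is nonnegative, and for $m\ge1$,*

$$T^mA^{-1}=[u\ge m],\qquad F^mA^{-1}=[c\ge m]. \tag{9}$$

*Proof.* The rows of $Q_k$ outside $S_k$ are rows of the identity. The other rows vanish in the columns $S_k$, and in the remaining columns they form the matrix

$$-A_k^{-1}A_{S_k,S\setminus S_k}=(I-J_{S_k,S_k})^{-1}J_{S_k,S\setminus S_k}.$$

Hence $Q_k$ is the sum of $J_\gamma$ over the walks whose last vertex, and no earlier one, lies outside $S_k$.

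If a walk fits a word, so does each of its final segments. Therefore $\gamma$ fails to fit $(k_1,\dots,k_r)$ exactly when it has a vertex outside $S_{k_1}$ and the final segment starting at the first such vertex fails to fit $(k_2,\dots,k_r)$. No walk fits the empty word, so (8) follows by induction. A walk fits $m$ copies of $(p,\dots,1)$ exactly when it has a labelling with at most $m-1$ ascents. This proves the first identity in (9).

Let $F'\ge O$ be the sum of $J_{\gamma'}$ over the walks $\gamma'$ that lie in no block, but lie in a block once the last vertex is removed. Each $\gamma$ with $c(\gamma)\ge1$ factors uniquely as $\gamma'\gamma''$ with $\gamma'$ of this kind. Every labelling has a change on $\gamma'$. Conversely, all vertices of $\gamma'$ but the last can be given the same label. Thus $c(\gamma)=1+c(\gamma'')$, and $[c\ge m]=F'[c\ge m-1]$. The case $m=1$ gives $F'=F$, and induction completes the proof. $\square$

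For a Stieltjes matrix $A$ the matrix $H$ is symmetric. We put

$$\eta=\max_{s\ne0}\frac{s^THs}{s^TA^{-1}s},\qquad\text{and note that}\qquad
\lambda=\min_{s\ne0}\frac{\sum_i s^TG_is}{s^TA^{-1}s}>0. \tag{10}$$

Neither number depends on the order. When $q=1$, the matrix $F$ is the block Jacobi matrix and $\eta=1-\lambda$.

**Lemma 2.2.** *Let $A$ be a Stieltjes matrix.*

(i) *We have $\eta=\rho(F)<1$, and the maximum in (10) is attained at some $s\ge0$.*

(ii) *For every vector $r$, we have $r^T[c]\,r\le\frac{\eta}{1-\eta}\,r^TA^{-1}r$.*

(iii) *We have $\eta\le1-\lambda/q$.*

(iv) *If each $S_i$ is contained in a block of a second sweep, then the number $\eta'$ of that sweep satisfies $\eta'\le\eta$.*

*Proof.* The nonnegative matrix $F^T=AH$ is self-adjoint in the inner product $r^TA^{-1}s$, and $\eta$ is its largest eigenvalue. By (9), $F^m\to O$. The Perron–Frobenius theorem now gives (i).

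Self-adjointness also gives $r^TF^mA^{-1}r\le\eta^mr^TA^{-1}r$. Summing over $m\ge1$ and using (9) yields (ii).

A walk lies in at most $q$ blocks, so $\sum_iG_i\le q(A^{-1}-H)$. Evaluating the two quadratic forms at a nonnegative maximizer gives (iii).

In (iv) we have $H'\le H$, and we evaluate at a nonnegative maximizer for $\eta'$. $\square$

**Lemma 2.3.** *Let $A$ be a Stieltjes matrix. There are vectors $v\ge0$ and $s=Av\ge0$ with $s^Tv=1$ and $\sum_iG_is=\lambda v$.*

*Proof.* By (5), the matrix $I-q^{-1}\sum_iP_i$ is nonnegative. Its eigenvalues are real, and the largest is $1-\lambda/q$. Take for $s$ a suitably normalized Perron vector of its transpose. $\square$

## 3. An upper bound for the spectral radius

We first show that the upper bound in (4) carries over unchanged to overlapping blocks.

**Theorem 3.1.** *Let $A$ be a Stieltjes matrix. Then, for every order of the blocks,*

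$$\rho(T)\le\frac{\eta}{2-\eta}\le\frac{q-\lambda}{q+\lambda}.$$

*Proof.* Let $\rho=\rho(T)$, and choose $r\ge0$, $r\neq0$, with $T^Tr=\rho r$. By (9),

$$r^T[u]\,r=\sum_{m\ge1}r^TT^mA^{-1}r=\frac{\rho}{1-\rho}\,r^TA^{-1}r .$$

Since $J$ is symmetric, reversing a walk transposes $J_\gamma$. Reversal also interchanges ascents and descents, so $[u]^T=[d]$. By (6) and Lemma 2.2(ii),

$$\frac{2\rho}{1-\rho}\,r^TA^{-1}r=r^T[u+d]\,r\le r^T[c]\,r\le\frac{\eta}{1-\eta}\,r^TA^{-1}r .$$

This is equivalent to the first inequality. The second follows from Lemma 2.2(iii). $\square$

## 4. Lower bounds for the spectral radius

In this section $A$ is a Stieltjes matrix and $\rho=\rho(T)$. We derive two lower bounds from one inequality for the dominant eigenvector.

We begin with a reduction. If some $S_i=S$, then $T=H=O$ and $\lambda\ge1$, and Theorems 4.2 and 4.3 below are trivial. Moreover, $\rho$, $\eta$ and $\lambda$ are continuous in $A$, and $A-\varepsilon\mathbf 1\mathbf 1^T$ is a Stieltjes matrix for small $\varepsilon>0$. In proving the two theorems we may therefore assume that

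$$a_{jk}<0\ \text{ for all } j\ne k,\qquad S_i\ne S\ \text{ for all } i. \tag{11}$$

Then $A^{-1}>O$. No $Q_i$ has a zero row, so $T\mathbf 1>0$ and $\rho>0$.

Let $r^0\ge0$ be a Perron vector of $ATA^{-1}=Q_p^T\cdots Q_1^T\ge O$. Put $r^i=Q_i^Tr^{i-1}$ for $1\le i\le p$ and $x^i=A^{-1}r^i$ for $0\le i\le p$. The vectors $r^i$ are nonnegative, and they are nonzero because $r^p=\rho r^0$. Thus

$$x^i=Q_ix^{i-1},\qquad x^i>0,\qquad x^p=\rho x^0,\qquad y^i:=x^{i-1}-x^i=G_ir^{i-1}\ge0 .$$

We measure the effect of the $i$th local solve by the vectors

$$\omega_i=(x^i/x^{i-1})^{1/2},\qquad \sigma_i=1/\omega_i-\omega_i\ge0 .$$

The components of $\omega_i$ satisfy

$$0<\omega_i(j)\le1,\qquad \omega_i(j)=1\ \text{ for } j\notin S_i,\qquad \prod_{i=1}^p\omega_i(j)=\sqrt\rho . \tag{12}$$

For $t>0$ let

$$W=e^{-tA},\qquad V_i=R_i^Te^{-tA_i}R_i,\qquad Z_i=W-V_i .$$

With $\pi_l(t)=e^{-\alpha t}(\alpha t)^l/l!$ we have $W=\sum_\gamma\pi_{|\gamma|}(t)J_\gamma$. The walks contained in $S_i$ contribute $V_i$ to this sum, and the others contribute $Z_i$. All three matrices are thus symmetric and nonnegative.

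The next proof divides by positive vectors and then symmetrizes, as in the Picone inequality and the Donsker–Varadhan formula [3]. The additional step here is a summation by parts over one sweep.

**Lemma 4.1.** *Assume (11). For every $t>0$ and every vector $z\ge0$,*

$$\sum_{i=1}^p(z\sigma_i)^T(z\omega_i)\ \ge\ \sum_{i=1}^p(z\sigma_i)^T\bigl(V_i(z\omega_i)+Z_i(z/\omega_i)\bigr). \tag{13}$$

*Proof.* Since $r^{i-1}\ge0$,

$$(I-W)x^{i-1}=\int_0^te^{-\tau A}r^{i-1}d\tau\ \ge\ \int_0^tR_i^Te^{-\tau A_i}R_ir^{i-1}d\tau=y^i-V_iy^i .$$

Rearranging, we obtain

$$x^i\ge V_ix^i+Z_ix^{i-1}. \tag{14}$$

Let $\chi_i=1/x^i-1/x^{i-1}\ge0$, so that $\chi_ix^i=\sigma_i\omega_i$ and $\chi_iy^i=\sigma_i^2$. Define

$$\Gamma_{jk}=\sum_i\chi_i(j)\bigl((V_i)_{jk}\,x^i_k+(Z_i)_{jk}\,x^{i-1}_k\bigr). \tag{15}$$

Multiply the $j$th component of (14) by $z_j^2\chi_i(j)$ and sum over $i$ and $j$. This shows that the left side of (13) is at least

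$$\sum_{j,k}z_j^2\Gamma_{jk}=\frac12\sum_{j,k}\bigl(z_j^2\Gamma_{jk}+z_k^2\Gamma_{kj}\bigr). \tag{16}$$

Because $x^p_j/x^p_k=x^0_j/x^0_k$, we have

$$\sum_i\chi_i(k)\,x^i_j=\sum_i\frac{x^{i-1}_j}{x^{i-1}_k}-\sum_i\frac{x^i_j}{x^{i-1}_k}=\sum_i\frac{y^i_j}{x^{i-1}_k}.$$

Using symmetry and the fact that $V_i+Z_i=W$ for all $i$, we find

$$
\begin{aligned}
\Gamma_{kj}&=W_{jk}\sum_i\chi_i(k)\,x^i_j+\sum_i(Z_i)_{jk}\,\chi_i(k)\,y^i_j\\
&=\sum_iy^i_j\left(\frac{(V_i)_{jk}}{x^{i-1}_k}+\frac{(Z_i)_{jk}}{x^i_k}\right).
\end{aligned} \tag{17}
$$

The inequality of the arithmetic and geometric means, applied to corresponding terms of (15) and (17), gives

$$\frac12\bigl(z_j^2\Gamma_{jk}+z_k^2\Gamma_{kj}\bigr)\ge z_jz_k\sum_i\sigma_i(j)\left((V_i)_{jk}\,\omega_i(k)+\frac{(Z_i)_{jk}}{\omega_i(k)}\right).$$

Inserting this into (16) proves (13). $\square$

**Theorem 4.2.** *Let $A$ be a Stieltjes matrix. Then, for every order of the blocks,*

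$$\rho(T)\ge\left(\frac{\eta}{2-\eta}\right)^{2q}.$$

*Proof.* Assume (11) and put $\beta=\rho^{-1/(2q)}>1$. The assertion is equivalent to $\eta\le2/(\beta+1)$. By Lemma 2.2(i) and continuity, it suffices to bound the first quotient in (10) for $s>0$.

Given such an $s$, let $v=A^{-1}s$, $D=\operatorname{diag}(\sqrt{v_j/s_j})$ and $z=Ds=D^{-1}v$. Then $DADz=z$. Replacing $A$ by $DAD$ preserves (11) and replaces $T$ by $D^{-1}TD$. By (7), it replaces $H$ by $D^{-1}HD^{-1}$. We may therefore assume that

$$Az=z,\qquad z>0,\qquad z^Tz=1,$$

and we have to show that $z^THz\le2/(\beta+1)$.

We first simplify (13). Since $1/\omega-\omega$ is a decreasing function of $\omega$,

$$(z\sigma_i)^TV_i(z\omega_i)-(z\sigma_i\omega_i)^TV_iz=\frac12\sum_{j,k}(V_i)_{jk}z_jz_k\bigl(\sigma_i(j)-\sigma_i(k)\bigr)\bigl(\omega_i(k)-\omega_i(j)\bigr)\ge0 .$$

Also $V_iz=e^{-t}z-Z_iz$ and $Z_i(z/\omega_i)\ge Z_iz$. With $m_j=\min_i(Z_iz)_j$, inequality (13) therefore implies

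$$(1-e^{-t})\sum_jz_j^2\sum_i\sigma_i(j)\omega_i(j)\ \ge\ \sum_jz_jm_j\sum_i\sigma_i(j)\bigl(1-\omega_i(j)\bigr). \tag{18}$$

Fix $j$ and write $\omega_i(j)=e^{-\theta_i}$. By (12), the $\theta_i$ are nonnegative, at most $q$ of them are nonzero, and their sum is $q\log\beta$. As functions of $\theta\ge0$,

$$\sigma\omega=1-e^{-2\theta}\ \text{ is concave},\qquad \sigma(1-\omega)=e^{\theta}-1-e^{-\theta}+e^{-2\theta}\ \text{ is convex},$$

and both vanish at zero. Apply Jensen's inequality to $q$ of the $\theta_i$ that include all the nonzero ones. We get

$$\sum_i\sigma_i(j)\omega_i(j)\le q(1-\beta^{-2}),\qquad \sum_i\sigma_i(j)\bigl(1-\omega_i(j)\bigr)\ge q(1-\beta^{-2})(\beta-1).$$

Thus (18) yields

$$\sum_jz_jm_j\le\frac{1-e^{-t}}{\beta-1}. \tag{19}$$

Next we relate the numbers $m_j$ to $H$. Let

$$H(t)=\sum_{c(\gamma)\ge1}\pi_{|\gamma|}(t)J_\gamma .$$

Then $H(t)\le e^{-tA}$. Since $\int_0^\infty\pi_l(t)\,dt=1/\alpha$, we also have $\int_0^\infty H(t)\,dt=H$. The identity $\pi_l(2t)=\sum_k\pi_k(t)\pi_{l-k}(t)$ gives

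$$H(2t)=\sum_j\ \sum_{\gamma',\gamma''}\pi_{|\gamma'|}(t)\,\pi_{|\gamma''|}(t)\,J_{\gamma'}J_{\gamma''},$$

where $\gamma'$ ends at $j$, $\gamma''$ begins at $j$, and no block contains $\gamma'\gamma''$.

Let $i(j)$ be an index at which the minimum $m_j$ is attained. In each term, at least one of $\gamma'$ and $\gamma''$ is not contained in $S_{i(j)}$. Hence

$$H(2t)\le\sum_j\bigl(Z_{i(j)}e_je_j^TW+We_je_j^TZ_{i(j)}\bigr),$$

and so $z^TH(2t)z\le2e^{-t}\sum_jz_jm_j$. Together with (19), this shows that

$$z^TH(2t)z\le\min\left\{e^{-2t},\ \frac{2e^{-t}(1-e^{-t})}{\beta-1}\right\}.$$

Finally, substituting $\tau=e^{-t}$, we obtain

$$z^THz=2\int_0^\infty z^TH(2t)z\,dt\le2\int_0^1\min\left\{\tau,\frac{2(1-\tau)}{\beta-1}\right\}d\tau=\frac{2}{\beta+1}.\qquad\square$$

The second lower bound does not involve $q$.

**Theorem 4.3.** *Let $A$ be a Stieltjes matrix. Then $\rho(T)\ge1-2\lambda$ for every order of the blocks.*

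*Proof.* Assume (11), and let $v$ and $s$ be as in Lemma 2.3. Since $1/\omega_i=\omega_i+\sigma_i$, inequality (13) with $z=v$ reads

$$\sum_i(v\sigma_i)^T(I-W)(v\omega_i)\ge\sum_i(v\sigma_i)^TZ_i(v\sigma_i). \tag{20}$$

The right side is nonnegative. Dividing by $t$ and letting $t\to0$ gives

$$\sum_i(v\sigma_i)^TA(v\omega_i)\ge0. \tag{21}$$

For vectors $f$ and $g$ put

$$\langle f\rangle=\sum_js_jv_jf_j,\qquad \mathcal E(f,g)=\frac12\sum_{j\ne k}|a_{jk}|\,v_jv_k(f_j-f_k)(g_j-g_k).$$

Then $\langle\cdot\rangle$ is a weighted average, and $(vf)^TA(vg)=\langle fg\rangle+\mathcal E(f,g)$.

Let $h_i=\mathbf 1-\omega_i$. We have $\sigma_i\omega_i=2h_i-h_i^2$ and

$$\sigma_i(j)-\sigma_i(k)=\bigl(h_i(j)-h_i(k)\bigr)\left(1+\frac1{\omega_i(j)\omega_i(k)}\right).$$

The last factor is at least $2$, so $\mathcal E(\sigma_i,\omega_i)\le-2\mathcal E(h_i,h_i)$. With $\|x\|_A^2=x^TAx$, it follows that

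$$(v\sigma_i)^TA(v\omega_i)\le\langle2h_i+h_i^2\rangle-2\|vh_i\|_A^2. \tag{22}$$

Put $\delta=1-\sqrt\rho$ and $M=\sum_i\langle h_i\rangle$. By (12), we have $0\le h_i\le\delta\mathbf 1$ and $\sum_ih_i\ge\delta\mathbf 1$. Hence $M\ge\delta>0$, and (21) and (22) give

$$\sum_i\|vh_i\|_A^2\le(1+\delta/2)M. \tag{23}$$

The vector $vh_i$ vanishes outside $S_i$. By the Cauchy–Schwarz inequality,

$$\langle h_i\rangle=s^T(vh_i)\le(s^TG_is)^{1/2}\,\|vh_i\|_A. \tag{24}$$

Since $\sum_is^TG_is=\lambda$, summing (24) and using (23) gives $M^2\le\lambda(1+\delta/2)M$. Therefore $\delta\le\lambda(1+\delta/2)$, and

$$1-\rho=2\delta(1-\delta/2)\le2\lambda(1-\delta^2/4)\le2\lambda.\qquad\square$$

## 5. Varying the order of the blocks

We can now compare two sweeps. In the first theorem the second sweep may also have larger blocks or additional ones, and its measure of overlap is irrelevant.

**Theorem 5.1.** *Let $A$ be a Stieltjes matrix, and let $T$ belong to a sweep $(S_1,\dots,S_p)$ with measure of overlap $q$. Let $T'$ belong to any sweep such that each $S_i$ is contained in one of its blocks. Then*

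$$\rho(T')^{2q}\le\rho(T).$$

*In particular, (2) holds for any two orderings of the same blocks.*

*Proof.* By Theorem 3.1, Lemma 2.2(iv) and Theorem 4.2,

$$\rho(T')\le\frac{\eta'}{2-\eta'}\le\frac{\eta}{2-\eta}\le\rho(T)^{1/(2q)}.\qquad\square$$

For slowly convergent iterations, the factor is asymptotically halved.

**Theorem 5.2.** *Let $A$ be a Stieltjes matrix, and let $T$ and $T'$ belong to two orderings of the same blocks. Then*

$$1-\rho(T)\le2q\,\frac{1-\rho(T')}{1+\rho(T')}.$$

*Thus, for fixed $q$, we have $\mathcal R(T)\le(q+o(1))\,\mathcal R(T')$ as $\rho(T')\to1$, uniformly in the matrix and the blocks.*

*Proof.* Theorem 4.3 gives $1-\rho(T)\le2\lambda$. Theorem 3.1, applied to $T'$, gives $\lambda\le q(1-\rho(T'))/(1+\rho(T'))$. $\square$

The following example shows that both factors are optimal. We write $C$ for the cyclic shift, $(Cx)_j=x_{j+1}$, with indices modulo $n$.

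*Example 5.3.* Let $n\ge4$ be even, let $0<w<1/2$, and let $A=I-w(C+C^T)$. Take each singleton $q$ times as a block. Then $\eta=2w$ and $\lambda=q(1-2w)$.

Let $T$ consist of $q$ successive odd–even Gauss–Seidel sweeps. One such sweep multiplies the positive vector $(1,2w,1,2w,\dots)^T$ by $(2w)^2$. Hence

$$\rho(T)=(2w)^{2q}=(1-\lambda/q)^{2q}.$$

Letting $\lambda\to0$ shows that the constant $2$ in Theorem 4.3 cannot be reduced.

Let $T'$ visit the singletons in their natural order, each $q$ times in a row. Since $Q_i^2=Q_i$, this is one Gauss–Seidel sweep. The equation $\xi^n=w(\xi^{n-1}+\xi)$ has a root $\xi\in(0,1)$, and $(\xi,\xi^2,\dots,\xi^n)^T$ is a positive eigenvector of $T'$ with eigenvalue $\xi^n$. Since $\xi^{n-1}\ge w$, we have $\xi\to1$ as $n\to\infty$. Therefore

$$\rho(T')=\frac{w\xi}{1-w/\xi}\ \longrightarrow\ \frac{w}{1-w}=\frac{q-\lambda}{q+\lambda}.$$

Thus Theorem 3.1 is sharp for all $q$ and all $0<\lambda<q$. Moreover,

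$$\lim_{n\to\infty}\frac{\mathcal R(T)}{\mathcal R(T')}=\frac{2q\log(2w)}{\log\bigl(w/(1-w)\bigr)} .$$

This tends to $2q$ as $w\to0$ and to $q$ as $w\to1/2$.

Repeated blocks are not essential for these two limits. Append an identity matrix of order $p$ to $A$ as a direct summand, and give each block one of the new variables. Then no block contains another, while $q$, $\rho(T)$ and $\rho(T')$ are unchanged.

A ratio proportional to $q$ also occurs for a standard model problem.

*Example 5.4.* Let $q$ be even, let $\ell=q+1$, and let $n\ge2\ell$ be a multiple of $\ell$. Let $A=2\cosh(\kappa)I-C-C^T$ with $\kappa>0$. Take as blocks all $n$ cyclic intervals of $q$ consecutive indices.

Group together the intervals that avoid a given residue class $a$ modulo $\ell$. The intervals in a group are not coupled to each other. If an error vector equals $1$ on class $a$, then solving on group $a$ produces the value

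$$\phi(k)=\frac{\cosh((\ell/2-k)\kappa)}{\cosh(\ell\kappa/2)}$$

on class $a+k$, for $0\le k<\ell$. For $k$ relatively prime to $\ell$, visit the groups in the order $k,2k,\dots,\ell k$. The periodic extension of $\phi$ is then a positive eigenvector, and $\rho(T)=\phi(k)^\ell$. The ratio of the rates for $k=q/2$ and $k=1$ tends to $(q+2)/4$ as $\kappa\to0$, and to $q/2$ as $\kappa\to\infty$.

*Remark 5.5.* We indicate how far earlier results reach. Gao [5, Corollary 1] proved that orthogonal projections satisfy

$$\|Q_p\cdots Q_1x\|^2\ge\|x\|^2-4\sum_i\|P_ix\|^2 .$$

In the $A$-inner product this gives $\|T\|_A^2\ge1-4\lambda$. For an $M$-matrix, appending a local solve does not increase the spectral radius [1, Theorem 7.1]. Hence, for a Stieltjes matrix, $\|T\|_A^2=\rho(Q_1\cdots Q_pT)\le\rho(T)$. Together with [9], one obtains

$$1-4\lambda\le\rho(T)\le1-\lambda/q .$$

This leads to the factor $4q$ in place of the optimal $q$ in Theorem 5.2. It gives no lower bound for $\rho(T)$ in terms of $\rho(T')$ when $\rho(T')\le1-1/(4q)$.

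*Remark 5.6.* If $D_1$ and $D_2$ are positive diagonal matrices, replacing $A$ by $D_1AD_2$ replaces $T$ by $D_2^{-1}TD_2$. Theorems 5.1 and 5.2 therefore hold for every nonsingular $M$-matrix that can be symmetrized in this way. They also cover the multiplicative coarse grid correction of [1, Sect. 7], which is one more block and raises $q$ by at most one.

*Remark 5.7.* The exponent in Theorem 4.2 is optimal, but for $q=1$ the lower bound in (4) has a larger base. We do not know whether $\rho(T)\ge\eta^{2q}$ holds for all $q$.

## 6. Inexact solves

Part of the analysis extends to inexact local solves. Replace each $A_i$ by a Stieltjes matrix $\tilde A_i\ge A_i$, for example by its diagonal or block diagonal part; cf. [1, Sect. 4]. Put $\tilde G_i=R_i^T\tilde A_i^{-1}R_i$, and define $\tilde Q_i$, $\tilde T$ and $\tilde\lambda$ accordingly.

**Theorem 6.1.** *Let $A$ and $\tilde A_i\ge A_i$, $i=1,\dots,p$, be Stieltjes matrices. Then, for every order of the blocks,*

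$$1-2\tilde\lambda\le\rho(\tilde T)\le1-\tilde\lambda/q .$$

*Consequently, any two orderings of the same inexact solves satisfy $1-\rho(\tilde T)\le2q\,(1-\rho(\tilde T'))$.*

*Proof.* Replace $A$ by $A-\varepsilon\mathbf 1\mathbf 1^T$ and keep the $\tilde A_i$ fixed. By continuity, we may thus assume that $A^{-1}>O$ and $\tilde A_i-A_i>O$.

The rows of $\tilde Q_i$ in $S_i$ form the nonnegative matrix $\tilde A_i^{-1}(\tilde A_iR_i-R_iA)$. Hence $\tilde Q_i\ge I-R_i^TR_i$, no row of $\tilde Q_i$ vanishes, and $\rho(\tilde T)>0$. We also have $A\tilde Q_i=\tilde Q_i^TA$. The proof of Lemma 2.3 gives $v>0$ and $s=Av\ge0$ with $s^Tv=1$ and $\sum_i\tilde G_is=\tilde\lambda v$.

Starting from $v$, each solve keeps the residual nonnegative and so does not increase the vector. Therefore

$$\tilde Tv\le\tilde Q_i\cdots\tilde Q_1v\le\tilde Q_iv=v-\tilde G_is\qquad\text{for every } i.$$

In each component at most $q$ of the vectors $\tilde G_is$ are nonzero. Thus $\tilde Tv\le(1-\tilde\lambda/q)v$, which proves the upper bound.

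For the lower bound, construct $x^i$, $\omega_i$ and $\sigma_i$ from $\tilde T$ as in Sect. 4. Put $V_i=R_i^Te^{-t\tilde A_i}R_i$ and $Z_i=W-V_i$. Since $O\le e^{-t\tilde A_i}\le e^{-tA_i}$, both matrices are symmetric and nonnegative. The proof of Lemma 4.1 then applies with $\tilde A_i$ in place of $A_i$, so (20) holds.

Let $N_i=R_i^T(\tilde A_i-A_i)R_i\ge O$. We have $R_iZ_iR_i^T=t(\tilde A_i-A_i)+O(t^2)$. Also, $\sigma_i$ vanishes outside $S_i$ and satisfies $\sigma_i\ge2h_i\ge0$. Dividing (20) by $t$ and letting $t\to0$ now gives

$$\sum_i(v\sigma_i)^TA(v\omega_i)\ge\sum_i(v\sigma_i)^TN_i(v\sigma_i)\ge2\sum_i(vh_i)^TN_i(vh_i).$$

Combined with (22), this proves (23) with $\|vh_i\|_A$ replaced by $\|R_i(vh_i)\|_{\tilde A_i}$. Inequality (24) holds with the same replacement and with $\tilde G_i$ in place of $G_i$. The last step of the proof of Theorem 4.3 then gives $1-\rho(\tilde T)\le2\tilde\lambda$. $\square$

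We do not claim a counterpart of Theorem 5.1 for inexact solves.

## 7. General $M$-matrices and general s.p.d. matrices

We return to exact solves and show that Theorem 5.1 needs both the symmetry and the sign pattern of $A$. Without symmetry, the optimal factor is determined by the number of blocks.

**Proposition 7.1.** *Let $A$ be a nonsingular $M$-matrix, and let $T$ and $T'$ belong to two orderings of the same $p\ge2$ blocks. Then $\rho(T')^{p-1}\le\rho(T)$. The exponent cannot be lowered, even for $q=1$.*

*Proof.* Consider the words formed by the indices of the factors of $T$ and of $T'$. Among the $p$ cyclically consecutive pairs of letters in the first word, at least one appears in the same order in the second. Hence $m$ copies of the first word form a subsequence of $m(p-1)+1$ copies of the second. By (8),

$$O\le(T')^{m(p-1)+1}A^{-1}\le T^mA^{-1}.$$

Taking $m$th roots of the maximum norms and letting $m\to\infty$ proves the inequality.

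For sharpness, take the classical cyclic example $A=I-wC$, with $0<w<1$, $n=p$ and singleton blocks. The order $p,\dots,1$ gives spectral radius $w^p$, and the order $1,\dots,p$ gives $w^{p/(p-1)}$. $\square$

Without the sign pattern, there is no finite factor even for four blocks.

*Example 7.2.* Let $n=p=4$ and $S_i=S\setminus\{i\}$, so that $q=3$. Define the s.p.d. matrix $A$ by

$$A^{-1}=I+\tfrac14(C+C^T).$$

The vector $Q_ix$ has $i$th component $x_i$, and its residual vanishes on $S_i$. Hence $Q_i=A^{-1}e_ie_i^T$. It follows that $\rho(Q_4Q_3Q_2Q_1)=4^{-4}$, whereas $Q_3Q_1=O$. Thus the order $1,2,3,4$ has a finite rate of convergence, while the order $1,3,2,4$ solves the system exactly in one sweep.
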